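# A Sharp Solvability Threshold for Quantized Model-Parallel Training of Wide, Deep Graph-Augmented MLPs on Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-augmented multi-layer perceptron (GA-MLP) can be trained by giving each layer to its own client. To save communication, Wang et al. confine the exchanged activations to a finite alphabet and penalize their distance from the ReLU outputs. We determine, to leading order, how many arbitrary binary labels this training problem can fit under the squared loss. Let the width $m$ and the depth $L$ be large, with $L$ at most polynomial in $m$, and let the alphabet be $\{0,\dots,2^B-1\}$ with $B$ small compared with $L\log m$. The threshold is

$$\Lambda=Lm^2\Big(B+\tfrac12\log_2 m+\min\{B,\tfrac12\log_2 L\}\Big).$$

Suppose there are at most $(1-\varepsilon)\Lambda$ labeled nodes, whose features are distinct binary vectors of length at most $m^{1-\Omega(1)}$. Then the optimal value is zero for every labeling, and a gradient-free algorithm finds a global minimizer in expected polynomial time. With at least $(1+\varepsilon)\Lambda$ labeled nodes, any features of length at most $m$ and any fixed penalty weight, the optimal value is linear in the number of these nodes for almost all labelings. The first statement uses codes built from finite affine planes. The second uses a convex-geometric count of ReLU neurons that needs no bound on the weights. For such binary features and polynomial depth, keeping a constant fraction of the unquantized capacity takes $\Theta(L\log m)$ bits per activation as $L$ and $m$ grow.

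## I. Introduction

A GA-MLP uses the graph only in preprocessing. It joins the features of each node with multi-hop aggregates and applies an ordinary MLP to the result [2]. Any benefit of depth therefore arises in the MLP, whose layers backpropagation must visit one after another.

Wang et al. [1] remove this dependence by treating the activations as free variables and assigning a client to each layer. Their quantized method, pdADMM-G-Q, restricts the exchanged activations to a finite alphabet $\Delta$. Its objective charges for the distance between each ReLU output and the letter that stands for it. An ideal solution is thus an ordinary ReLU network whose activations already lie in $\Delta$, with no rounding or clipping. They study convergence to quantized stationary points, and they report experiments in which communication falls and accuracy does not.

These findings do not say how small the objective can be made, or what is lost when the alphabet shrinks. The theory of threshold networks does not settle this either. A threshold unit clips a large input for free, whereas this objective pays for the excess.

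We answer these questions for arbitrary binary labels and the squared loss, in wide and deep networks of at most polynomial depth. Our contributions are as follows.

- **Global solution below the threshold.** Let $B$ be small compared with $L\log m$. For up to $(1-\varepsilon)\Lambda$ nodes with distinct binary features of length at most $m^{1-\Omega(1)}$, we construct a solution of objective zero in expected polynomial time (Theorem 1).
- **A matching converse.** In the same range of $B$, from $(1+\varepsilon)\Lambda$ nodes on, almost every labeling forces a constant cost per node. This holds for arbitrary real weights and any features of length at most $m$ (Theorem 2).
- **A count of quantized ReLU neurons.** We bound the number of ways in which one neuron can map lattice points approximately into $\Delta$ (Lemma 3). The two branches of the minimum in $\Lambda$ come from the volume of a lattice polytope and from its number of faces.
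- **The cost of quantization.** On binary features as above, $B$-bit activations retain a fraction $\Theta(\min\{1,(B+\log m)/(L\log m)\})$ of the unquantized capacity (Theorem 3).

At leading order, each activation bit is worth two labels per weight until the alphabet has $\sqrt L$ letters, and one label per weight afterwards. All alphabets of bounded size have the same threshold $\frac12Lm^2\log_2m$.

The results are asymptotic and concern the training objective. We make no claim about test accuracy, and we do not claim that pdADMM-G-Q itself reaches the optimum.

Section II discusses earlier work. Section III gives the problem and the algorithm, Section IV states the results, and Section V concludes. Complete proofs are in the Appendix.

## II. Related Work

**Layer splitting and quantization.** ADMM training of deep networks was developed in [3], [4], and ADMM with discrete constraints in [5]. The convergence guarantees in [1], [4], [5] concern stationarity. Akiyama [6] proves that a block coordinate method reaches global minima, for real activations and linearly independent inputs.

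**Memory capacity.** Baum [7] asked how many labels a deep threshold network can store. With $W$ weights the VC dimension is $O(W\log W)$ [8], and Maass [9] attains this order on specially chosen inputs. On separated data, Vershynin [10] fits $n$ labels with $O(n\log^5n)$ weights, and Rajput et al. [11] with $O(n\log^2n)$, apart from the input stage. Harel et al. [12] use $(1+o(1))n$ binary weights on binary inputs, plus a polynomial in the input length. For ReLU networks the VC dimension is $O(WL\log W)$ [13]. Memorization bounds that are tight up to logarithms appear in [14], [15].

These works allow either clipping or unrestricted activations. The classical count [8], applied to our problem, gives about $B+\log_2(Lm)$ labels per weight, which exceeds $\Lambda/(Lm^2)$ by at least $\frac12\log_2(Lm)$.

Our construction borrows several ideas. Storing information in the identity of the unit that fires goes back to Nechiporuk and Lupanov, as used in [9]. Hashing by parities and giving samples disjoint groups of coordinates appear in [11]. Digit extraction is standard [13]. The addressing step follows retrieval data structures [16] and the splitting trick [17].

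**Lattice polytopes.** On a finite set, a ReLU neuron with values in $\{0,1\}$ is the indicator of a face of the convex hull. Bárány bounded the number of facets of a 0/1-polytope by a volume argument (see [18]), and Bárány and Pór [19] showed that it can be superexponential. Lemma 3 extends the volume argument to many output levels and inexact outputs. Its change of variables is the logarithmic Laplace technique used by Klartag [20]. Its second estimate is suggested by the relation between flags and volume in Hilbert geometry [21]. Our use of primitive lattice directions is in the spirit of Jarník [22].

## III. The Training Algorithm

### A. Problem Formulation

Logarithms are to base 2, and norms of matrices are Frobenius norms.

| Notation | Description |
|---|---|
| $L$, $m$ | Number of layers and width of every hidden layer |
| $X\in\mathbb R^{n_0\times n}$ | Augmented features of the $n$ labeled nodes |
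| $y\in\{0,1\}^n$ | Labels |
| $W_l,\ b_l,\ p_l,\ z_l$ | Weights, bias, input and pre-activation of layer $l$ |
| $f$ | ReLU |
| $Q=2^B$, $\Delta=\{0,\dots,Q-1\}$ | Alphabet size ($B\ge1$ an integer) and alphabet |
| $\beta_H$ | $B+\frac12\log m+\min\{B,\frac12\log H\}$ |
| $\Lambda$ | $Lm^2\beta_L$ |

We have $p_1=X$, and the last layer has one output. The unquantized problem is the following.

**Problem 1.** Minimize $\|z_L-y\|^2$ subject to $z_l=W_lp_l+b_l$ for $l\le L$ and $p_{l+1}=f(z_l)$ for $l<L$.

The next problem is Problem 3 of [1] with the squared loss, after its consensus constraint has been substituted.

**Problem 2.** Given $\nu>0$, minimize

$$F=\|z_L-y\|^2+\frac\nu2\Big(\sum_{l=1}^L\|z_l-W_lp_l-b_l\|^2+\sum_{l=1}^{L-1}\|p_{l+1}-f(z_l)\|^2\Big)$$

over real $W_l,b_l,z_l$ and over $p_2,\dots,p_L\in\Delta^{m\times n}$.

Penalties on unlabeled nodes with binary features would not change our results. They can only increase $F$, and the networks we construct have zero penalty on every binary input.

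### B. The Algorithm

Fix $\varepsilon\in(0,1)$, and put $\gamma=\varepsilon/100$ and $r=\lfloor(\gamma/4)\log m\rfloor$. A *digit* is a string of $r$ bits. The algorithm writes the labels into tables of digits and stores the tables in the weights. Three devices make the storage efficient.

1. A *line code* represents an integer of size almost $Q\sqrt m$, placed in one coordinate of a vector, by letters of $\Delta$. It uses $1+o(1)$ neurons per coordinate and is decoded linearly.
2. Two weights select one of many pairs of adjacent lattice directions and prescribe the neuron's output on both. The neuron is silent on all other directions.
3. Every storage neuron also carries codes. For half of the addresses the even layers carry the code and the odd layers are read. For the other half the roles are exchanged.

Each node $x$ receives an address $\mathrm{ad}(x)$ and a vector $\psi(x)\in\mathbb F_2^r$. Call $x$ *free* in a set $S$ if $\psi(x)$ is outside the span of the vectors $\psi(x')$ of the other points $x'\in S$ with the same address.

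> **Algorithm 1.** Input: $X,y$. Output: a minimizer of Problem 2.
>
> 1. Let $S_1$ be the set of columns of $X$. While $S_j\neq\emptyset$, choose $\mathrm{ad}_j,\psi_j$ by Lemma 2, and let $S_{j+1}$ be the set of points that are not free in $S_j$.
> 2. For $j$ in decreasing order, compute a table $\sigma_j$ by solving a linear system at each address. Its contribution $\langle\sigma_j(\mathrm{ad}_j(x)),\psi_j(x)\rangle$ must vanish on $S_{j+1}$. On $S_j\setminus S_{j+1}$ it must equal the label plus the contributions of the later tables, modulo 2.
> 3. Store each table by Lemma 1. Concatenate these networks and add their contributions modulo 2.
> 4. Obtain all $z_l$ and $p_l$ by a forward pass.

The subproblems are solved in Appendix A.

## IV. Threshold Analysis

Fix also $\kappa\ge2$. Unless stated otherwise, $c>0$ and the constants in $O(\cdot)$ depend only on $\varepsilon$ and $\kappa$, and $o(\cdot)$ refers to $m\to\infty$. The constant $C=C(\varepsilon,\kappa)$ is chosen last and is sufficiently large.

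**Definition 1 (Exact Segment).** An exact segment is a sequence of ReLU layers whose activations lie in $\Delta$ for every allowed input, and whose weights and biases are integers of $O(B+\log m)$ bits.

**Definition 2 (Admissible Pattern).** Let $S\subseteq\Delta^m$. A map $g:S\to\Delta$ is admissible if some affine function $a$ satisfies $|f(a(p))-g(p)|\le1/4$ for all $p\in S$.

**Assumption 1.** $m\ge C$ and $C(1+B/\log m)\le L\le m^\kappa$.

**Assumption 2.** The columns of $X$ are distinct vectors in $\{0,1\}^{n_0}$, and $n_0\le m^{1-1/\kappa}$.

Some discreteness of the features is needed for $F=0$. If the entries of $X$ are algebraically independent, a nonconstant first-layer neuron with values in $\Delta$ is positive on at most $n_0+1$ nodes.

The first lemma provides the storage.

**Lemma 1 (Exact Memory).** Let Assumption 1 hold, and let $H$ be even with $2\le H\le L$. There is an integer $N$, with $m\le N\le m^{O(1)}$ and

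$$Nr\ge(1-12\gamma)Hm^2\beta_H,$$

such that the following holds. For every table of $N$ digits, an exact segment with $H+O(1+Hm^{-\gamma}+B/\log m)$ layers and width at most $(1-\gamma/2)m$ maps each address, written in binary, to its digit. The segment can be found in expected polynomial time.

*Sketch of proof.* We combine the three devices of Section III-B. Each pair of weights stores almost $2\beta_H$ bits. ∎

The second lemma distributes nodes over addresses with little waste.

**Lemma 2 (Addressing).** Let $m\ge C$, $m\le N\le m^{O(1)}$ and $n_0\le m^{1-1/\kappa}$. Let $S\subseteq\{0,1\}^{n_0}$ satisfy $|S|\le(1-\gamma)Nr$. In expected polynomial time one can find maps $\mathrm{ad}:\{0,1\}^{n_0}\to\{0,\dots,N-1\}$ and $\psi:\{0,1\}^{n_0}\to\mathbb F_2^r$ for which all but $m^{-c}|S|$ points are free in $S$. An exact segment of $O(1)$ layers and width $o(m)$ computes both maps.

*Sketch of proof.* Under random hashing, a typical address receives fewer than $r$ points, and their vectors are linearly independent. ∎

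**Theorem 1 (Below the Threshold).** Let Assumptions 1 and 2 hold, and let $n\le(1-\varepsilon)\Lambda$. For every $y\in\{0,1\}^n$ and every $\nu>0$, Algorithm 1 returns a feasible point of Problem 2 with $F=0$, in expected time polynomial in $m$.

*Sketch of proof.* The first table takes almost all layers. Boundedly many small tables handle the remaining nodes. ∎

The converse rests on the following count.

**Lemma 3 (Number of Neurons).** There is an absolute constant $C_0$ such that, for $n\ge m+1$, every $S\subseteq\Delta^m$ with $|S|\le n$ has at most $\Psi(n)^{m+1}$ admissible patterns, where

$$\Psi(n)=C_0\,Q\,\min\Big\{Q\sqrt{m\log n},\ \sqrt{n/m}\,\log(Qm)\Big\}.$$

*Sketch of proof.* Each pattern owns a cell in the cone dual to $S$. A moment map sends these cells to disjoint subsets of a dilated polytope. We find a measure that gives each image large mass, and we bound its total mass in two ways. ∎

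**Theorem 2 (Above the Threshold).** Let Assumption 1 hold, let $X$ be any real matrix with $n_0\le m$, and let $n\ge(1+\varepsilon)\Lambda$. For all but a fraction $2^{-\varepsilon n/8}$ of the labelings $y$, and for every $\nu>0$, every feasible point of Problem 2 satisfies

$$F\ge c\,\min\{1,\nu\}\,n.$$

*Sketch of proof.* If $F$ is small, all neurons after the first layer are admissible on most nodes. Lemma 3 then limits the number of labelings. ∎

Finally, say that a problem *fits* $X$ if for every $y\in\{0,1\}^n$ it has a feasible point of objective zero.

**Theorem 3 (Cost of Quantization).** There are $c_1,C_1>0$, depending only on $\kappa$, with the following property. Let $m\ge C_1$, $C_1\le L\le m^\kappa$ and $B\ge1$, and let Assumption 2 hold. Put

$$\Lambda_1=L^2m^2\log m,\qquad \Lambda_2=Lm^2\min\{B+\log m,\ L\log m\}.$$

For $i=1,2$, Problem $i$ fits $X$ if $n\le c_1\Lambda_i$, and does not fit $X$ if $n\ge C_1\Lambda_i$.

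*Sketch of proof.* We combine Theorems 1 and 2 with the VC bound of [13]. ∎

## V. Conclusion

For wide, deep GA-MLPs on distinct binary features, under Assumptions 1 and 2, the quantized problem of [1] has a sharp threshold at $\Lambda$ labeled nodes. Below it, a global minimizer of value zero can be computed efficiently. Above it, almost all labelings incur a constant cost per node. With a fixed alphabet the capacity grows linearly in the depth, while the unquantized capacity grows quadratically. It remains open how close to $\Lambda$ an iterative method such as pdADMM-G-Q can come from a random initialization.

## References

[1] J. Wang, H. Li, Z. Chai, Y. Wang, Y. Cheng and L. Zhao, "Towards quantized model parallelism for graph-augmented MLPs based on gradient-free ADMM framework," arXiv:2105.09837.

[2] L. Chen, Z. Chen and J. Bruna, "On graph neural networks versus graph-augmented MLPs," ICLR, 2021.

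[3] G. Taylor et al., "Training neural networks without gradients: A scalable ADMM approach," ICML, 2016.

[4] J. Wang, F. Yu, X. Chen and L. Zhao, "ADMM for efficient deep learning with global convergence," KDD, 2019.

[5] T. Huang et al., "Alternating direction method of multipliers for quantization," AISTATS, 2021.

[6] S. Akiyama, "Block coordinate descent for neural networks provably finds global minima," NeurIPS, 2025.

[7] E. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, 1988.

[8] E. Baum and D. Haussler, "What size net gives valid generalization?" *Neural Comput.*, 1989.

[9] W. Maass, "Neural nets with superlinear VC-dimension," *Neural Comput.*, 1994.

[10] R. Vershynin, "Memory capacity of neural networks with threshold and rectified linear unit activations," *SIAM J. Math. Data Sci.*, 2020.

[11] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, "An exponential improvement on the memorization capacity of deep threshold networks," NeurIPS, 2021.

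[12] I. Harel et al., "Provable tempered overfitting of minimal nets and typical nets," NeurIPS, 2024.

[13] P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *JMLR*, 2019.

[14] G. Vardi, G. Yehudai and O. Shamir, "On the optimal memorization power of ReLU neural networks," ICLR, 2022.

[15] X. Yang and Y. Yang, "Memorization capacity of deep ReLU neural networks characterized by width and depth," arXiv:2603.09589.

[16] M. Dietzfelbinger and R. Pagh, "Succinct data structures for retrieval and approximate membership," ICALP, 2008.

[17] M. Dietzfelbinger and M. Rink, "Applications of a splitting trick," ICALP, 2009.

[18] G. Ziegler, "Lectures on 0/1-polytopes," in *Polytopes: Combinatorics and Computation*, 2000.

[19] I. Bárány and A. Pór, "On 0-1 polytopes with many facets," *Adv. Math.*, 2001.

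[20] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.*, 2006.

[21] C. Vernicos and C. Walsh, "Flag-approximability of convex bodies and volume growth of Hilbert geometries," *Ann. Sci. Éc. Norm. Supér.*, 2021.

[22] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Math. Z.*, 1926.

[23] J. Bourgain and V. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Invent. Math.*, 1987.

[24] C. Rogers and G. Shephard, "The difference body of a convex body," *Arch. Math.*, 1957.

[25] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, 1988.

[26] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, 1970.

## Appendix

### A. Solutions to the Subproblems

A neuron copies a letter $v$ by computing $f(v)$. We write $\mathrm{dist}$ for the Hamming distance between binary strings. It is affine in either argument when the other is fixed.

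#### 1) Tables, arithmetic and parities

**Lemma 4.** Exact segments with binary activations compute the following.

(a) Any function from $N$ strings of $O(\log m)$ bits to strings of $O(\log m)$ bits, with $O(1+N/m)$ layers and width $\min\{N,m/2\}+O(\log m)$.

(b) Sums, differences, products, quotients, remainders and comparisons of integers of $O(\log m)$ bits, with $O(1)$ layers and width $O(m^\gamma)$. The same holds for the operations of a field of order $2^{rd}$ with $d=O(1)$.

(c) Any $O(\log m)$ parities of at most $m^{1-1/\kappa}$ bits, with $O(1)$ layers and width $o(m)$.

*Proof.* (a) The neuron $f(1-\mathrm{dist}(x,v))$ indicates $x=v$. Each output bit is a sum of these indicators, of which only one is nonzero. Place at most $m/2$ indicators in each layer and keep running sums.

(b) The operands have $O(1)$ digits. Schoolbook addition, subtraction, multiplication and comparison use $O(1)$ tables on at most three digits. In long division, test all $2^r$ candidates for a quotient digit in parallel. The width is $O(2^{4r})=O(m^\gamma)$. An element of the field is a vector of $d$ elements of $\mathbb F_{2^r}$. Addition, multiplication and division (by Cramer's rule) take $O(1)$ operations in $\mathbb F_{2^r}$, each of which is a table on two digits.

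(c) Given bits $x_1,\dots,x_b$, one layer copies them and forms all products $x_ix_j=f(x_i+x_j-1)$. The quantity $(\sum_ix_i-k)^2$ is affine in this layer. So the next layer can form $f(1-(\sum_ix_i-k)^2)$, the indicator of $\sum_ix_i=k$. A third layer sums these over odd $k$. Use this in a tree of arity $b=\lceil m^{1/(4\kappa)}\rceil$. The height is $O(1)$, and the total width is $O((m^{1-1/\kappa}b+b^2)\log m)=o(m)$. ∎

#### 2) The line code

Let $\mathbb F$ be a field of order $P=2^{rd}$, where $d$ is the largest integer with $P\le m^{1/2-\gamma}$. Then $P\ge m^{1/2-2\gamma}$ and $d=O(1)$. Identify field elements with $0,\dots,P-1$ through their bits.

A *plane* is a set of $E=P^2(1+2^{-r})$ neurons. It has one neuron for each point of $\mathbb F^2$ and one for each nonvertical line of slope less than $P/2^r$. For an integer $2\le Q'\le Q$, put $A=(Q'-1)P/2^r$.

**Lemma 5.** For $i\in\mathbb F^2$ and integers $0\le x\le A$ there are codes $\chi(i,x)\in\{0,\dots,Q'-1\}^E$ with the following property. For every $w\in\mathbb Z^{\mathbb F^2}$ there is $\tilde w\in\mathbb Z^E$ such that

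$$\tilde w\cdot\chi(i,x)=x\,w_i\qquad\text{for all }i,x.$$

*Proof.* For $0\le s<P/2^r$ put $x_s=\min\{Q'-1,\max\{0,x-s(Q'-1)\}\}$. Then $\sum_sx_s=x$. Give the value $x_s$ to the line of slope $s$ through $i$ and to all its points other than $i$. Give the value 0 to everything else. This is well defined because two lines through $i$ meet nowhere else.

Let $\tilde w$ equal $\sum_{j\in\ell}w_j$ on a line $\ell$, and $-w_j$ on a point $j$. The line of slope $s$ through $i$ and its other points together contribute $x_sw_i$. ∎

#### 3) Selecting a pair of directions

Put $T=\lfloor A^2/4\rfloor$.

**Lemma 6.** There are distinct points $u_{t,e}\in\{1,\dots,A\}^2$, for $1\le t\le T$ and $e\in\{0,1\}$, and integers $0\le h(u_{t,e})\le4A^8$, with the following property. For every $t$ and all $\eta_0,\eta_1\in\{1,\dots,Q-1\}$, some $w\in\mathbb Z^2$ satisfies

$$w\cdot u_{t,e}-Qh(u_{t,e})=\eta_e\quad(e=0,1),$$

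and $w\cdot u-Qh(u)\le0$ at each of the other $2T-2$ points.

*Proof.* The sum of $p^{-2}$ over the primes is less than $1/2$. Hence at least $A^2/2$ pairs $u=(u',u'')\in\{1,\dots,A\}^2$ are coprime. Sort them by the ratio $\rho=u'/u''$, and let $u_{t,0},u_{t,1}$ be the pairs in places $2t-1$ and $2t$. Put

$$h^*(u)=4A^6(u')^2/u'',\qquad h=\lceil h^*\rceil.$$

Fix $t$, and write $u_e=u_{t,e}$, with ratio $\rho_e$. The triangle with vertices $0,u_0,u_1$ contains no further lattice point, since such a point would give a ratio strictly between $\rho_0$ and $\rho_1$. By Pick's theorem, $u_0,u_1$ form a basis of $\mathbb Z^2$. So the two equations determine an integer vector $w$.

Any other listed point is $u=\lambda_0u_0+\lambda_1u_1$, with $|\lambda_e|\le A^2$ by Cramer's rule. The function $u''(\rho-\rho_0)(\rho-\rho_1)$ differs from $(u')^2/u''$ by a linear function of $u$, and it vanishes at $u_0$ and $u_1$. Therefore

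$$h^*(u)-\sum_e\lambda_eh^*(u_e)=4A^6u''(\rho-\rho_0)(\rho-\rho_1)\ge4A^2.$$

The inequality holds because $\rho$ lies outside $[\rho_0,\rho_1]$ and distinct ratios differ by at least $A^{-2}$. Replacing $h^*$ by $h$ lowers the left side by at most $2A^2$. Hence

$$w\cdot u-Qh(u)\le\sum_e\lambda_e\eta_e-2A^2Q\le0.\qquad∎$$

### B. Threshold Proofs

#### 1) Proof of Lemma 1

**Layout.** Take $Q'=\min\{Q,\lceil\sqrt H\rceil\}$ in Lemmas 5 and 6. For large $m$,

$$T\le Hm^{1-2\gamma},\qquad \log T\ge2\min\{B,\tfrac12\log H\}+(1-5\gamma)\log m.\tag{1}$$

The central part of the segment has layers $0,\dots,H$. Each contains $J=\lfloor(1-\gamma)m/(2E)\rfloor$ pairs of planes, whose neurons we call *main*. A *slot* is a pair of planes $\pi$ together with a point $i\in\mathbb F^2$. There are $(1-\gamma-o(1))m$ main neurons per layer and $(1-\gamma-o(1))m/2$ slots.

Put $r'=\lfloor\log T-\gamma\log m\rfloor$ and $V=2^{r'}$, so that $T/V\ge m^\gamma$. Divide the main neurons of the odd layers among $1,\dots,H$ into *groups* of size

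$$V\lceil(1+\gamma)T/V\rceil\le(1+2\gamma)T,$$

and do the same for the even layers. By (1), only a fraction $o(1)$ is left over. The leftover neurons and those of layer 0 receive a group number that is never addressed. Within each group, use every *color* in $\{0,1\}^{r'}$ equally often.

A *cell* is a triple consisting of a group, a slot and a position $t\le T$. It holds a word of $r'$ bits and two amplitudes $\eta_0,\eta_1$. The word contains $\lfloor r'/r\rfloor$ digits. Each number $\eta_e-1$ consists of $\lfloor(B-1)/r\rfloor$ digits, so $1\le\eta_e\le2^{B-1}\le Q-1$.

There are at least $(1-5\gamma)Hm^2/2$ cells. By (1), the digits of one cell comprise at least

$$r'+2B-2-3r\ge2(1-7\gamma)\beta_H$$

bits. The total number $N$ of digits thus satisfies the stated bounds.

**Writing.** Draw independent uniform masks $\mu_1,\dots,\mu_T\in\{0,1\}^{r'}$. A cell at position $t$ with word $v$ requests the color $v\oplus\mu_t$. For a fixed group, slot and color, the number of requests is binomial with mean $T/V$. By Chernoff's bound it exceeds $(1+\gamma)T/V$ with probability at most $\exp(-\gamma^2m^\gamma/3)$. There are polynomially many such triples, so with probability $1-o(1)$ no count is too large. Redraw until this is the case.

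For each group and slot, assign the $T$ cells to distinct neurons of the group with the requested colors. For each main neuron and slot, let $w\in\mathbb Z^2$ be the vector of Lemma 6 for its assigned cell, or $w=0$ if it has none. Apply Lemma 5 to the first coordinates of these vectors in the first plane of each pair, and to the second coordinates in the second plane. This defines integers $\tilde w_{l,j,k}$, from main neuron $k$ of layer $l-1$ to main neuron $j$ of layer $l$. They are at most $Qm^{O(1)}$ in absolute value.

**Preparing a read.** By Lemma 4(b), decode the address into a group $g$, a slot $(\pi,i)$, a position $t$ and a digit number. Put $e=1$ if the digit belongs to $\eta_1$, and $e=0$ otherwise. By Lemma 4(a), look up $u=(u',u'')=u_{t,e}$, $h(u)$ and $\mu_t$. This takes $O(1+T/m)$ layers.

Next compute the vector

$$\chi=(\chi(i,u'),\chi(i,u''))\in\Delta^{2E}.$$

Each entry needs an incidence test or a slope in $\mathbb F$, followed by $O(1)$ integer operations and a conversion from bits to a letter. By Lemma 4(b), all entries together take $O(1)$ layers and width $O(Em^\gamma)=o(m)$.

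For this address, call a layer among $0,\dots,H$ a *storage layer* if it has the same parity as the layers of group $g$. Call it a *code layer* otherwise. For each of the two parities, compute a flag stating whether it is the storage parity. Also compute a copy of $\chi$ and of the bits of $g,\pi,h(u)$ multiplied by that flag, using

$$v\cdot\text{flag}=f\big(v-Q(1-\text{flag})\big).$$

These $o(m)$ values are copied through all central layers.

**Reading.** Let $o_{l,j}$ be the output of main neuron $j$ in layer $l$, with $o_{-1,j}=0$. Layer $l+1$ has a collector neuron

$$f\Big(\sum_jo_{l,j}-mQ\cdot\mathbf 1[l\text{ is a code layer}]\Big),$$

and an accumulator that adds the collector and the accumulator of layer $l$. The sum $\Sigma_l$ of these two neurons in layer $l$ is the total output of the storage layers before $l$, with $\Sigma_{-1}=\Sigma_0=0$. For each of the $r'$ color bits we use a further such pair, restricted to the neurons whose color has that bit.

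Put $M_1=Q+\max|\tilde w_{l,j,k}|$ and $M_2=2M_1mQ$. The pre-activation of main neuron $j$ in layer $l$ is

$$\sum_k(\tilde w_{l,j,k}-M_1)\,o_{l-1,k}-M_2\Sigma_{l-1}+
\begin{cases}
\chi_j-Q\,\mathrm{dist}(\mathrm{pair}(j),\pi)&\text{in a code layer},\\
M_1\|\chi\|_1-Qh(u)-M_2\,\mathrm{dist}(\mathrm{group}(l,j),g)&\text{in a storage layer}.
\end{cases}\tag{2}$$

Here $\chi_j$ is the entry of $\chi$ at the place of $j$ within its pair of planes. The last term is a single affine function of the flags and the flagged copies, so (2) defines a valid neuron.

We follow the layers in order, until the first storage neuron fires.

- In a code layer, the preceding main neurons are silent. By (2), the layer outputs $\chi$ in the pair $\pi$ and zero elsewhere.
- In a storage layer, every neuron outside group $g$ is silent, by the choice of $M_2$.
- For a neuron of group $g$, the terms containing $M_1$ cancel. By Lemma 5 its pre-activation is $w\cdot u-Qh(u)$, where $w$ is its vector for the slot $(\pi,i)$. By Lemma 6 this equals $\eta_e$ if the addressed cell is assigned to the neuron, and it is at most 0 otherwise.

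So the assigned neuron fires alone, in some layer $l^*$, with output $\eta_e\ge1$. In layer $l^*+1$ the first sum in (2) is at most $-Q$, so all main neurons are silent. From layer $l^*+2$ on we have $\Sigma_{l-1}\ge1$, and they remain silent. All activations therefore lie in $\Delta$. The accumulators end with $\eta_e$ and with $\eta_e$ times each color bit.

**Decoding.** The map $v\mapsto1-f(1-v)$ recovers the color bits. Adding $\mu_t$ modulo 2 recovers the word.

To read an amplitude, start with $x=\eta_e-1$ and proceed from the leading digit. If $x<2^{(j+1)r}$, then for $1\le k<2^r$,

$$\mathbf 1[x\ge k2^{jr}]=f(x-k2^{jr}+1)-f(x-k2^{jr}),$$

and both terms lie in $\Delta$. The bits of digit $j$ and the remainder of $x$ modulo $2^{jr}$ are affine in these indicators. Keep the digit if it is the requested one, and continue with the remainder. This takes $O(1+B/r)$ layers of width $o(m)$.

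Adding the depths of the three stages gives the stated bound. Every layer has width at most $(1-\gamma)m+o(m)$. All weights are integers of $O(B+\log m)$ bits and are computed in expected polynomial time. ∎

#### 2) Proof of Lemma 2

Choose an integer $k$ such that $J=\lfloor N/2^k\rfloor$ lies in $[m^{1/8},4m^{1/8}]$. Draw independent uniform linear maps $\mathrm{bkt}$ and $\mathrm{tag}$ over $\mathbb F_2$, from $n_0$ bits to $k$ bits and to $\lfloor\frac12\log m\rfloor$ bits respectively. Draw independent uniform functions $\varphi$ and $\varphi'$ from tags to $\{0,\dots,J-1\}$ and to $\mathbb F_2^r$. Put

$$\mathrm{ad}(x)=J\cdot\mathrm{bkt}(x)+\varphi(\mathrm{tag}(x)),\qquad\psi(x)=\varphi'(\mathrm{tag}(x)).$$

Lemma 4 computes these maps within the stated size.

Fix $x\in S$, and let $Y$ count the other points of $S$ in its bucket. Distinct nonzero vectors over $\mathbb F_2$ are pairwise linearly independent, so the events $\mathrm{bkt}(x'+x)=0$ are pairwise independent. The mean and the variance of $Y$ are therefore at most

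$$|S|/2^k\le(1-\gamma)r(J+1)\le(1-3\gamma/4)rJ.$$

By Chebyshev's inequality, $Y>(1-\gamma/2)rJ$ has probability $O(1/J)$. The probability that another point shares both the bucket and the tag of $x$ is at most $2rJ/\sqrt m$.

Suppose that neither event occurs. Consider the distinct tags of the other points in the bucket. The number of them at which $\varphi$ equals $\varphi(\mathrm{tag}(x))$ is binomial with mean at most $(1-\gamma/2)r$. It exceeds $(1-\gamma/4)r$ with probability $\exp(-\Omega(\gamma^2r))$. If it does not, the independent uniform vector $\psi(x)$ lies in the span of their vectors with probability at most $2^{-\gamma r/4}$.

Thus $x$ fails to be free with probability at most $\frac12m^{-c}$, where $c$ depends only on $\gamma$. By Markov's inequality, a draw succeeds with probability at least $1/2$. Success is checked by Gaussian elimination. ∎

#### 3) Proof of Theorem 1

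Each application of Lemma 2 gives $|S_{j+1}|\le m^{-c}|S_j|$, and $n\le m^{O(1)}$. So a number $R=O(1)$ of tables suffices. Use Lemma 1 with

$$H_1=2\lfloor(1-\gamma)L/2\rfloor,\qquad H_j=2\lfloor\gamma L/(8R)\rfloor\quad(2\le j\le R),$$

and let $N_j$ be the resulting table sizes. Since $\beta_{H_j}\ge\beta_L-O(1)$, we have $N_1r\ge(1-15\gamma)\Lambda$ and $N_jr=\Omega(\Lambda)$. Moreover $|S_1|\le(1-100\gamma)\Lambda$, and $|S_j|\le m^{-c}\Lambda$ for $j\ge2$. Hence the size condition of Lemma 2 holds in every round.

For each free point $x\in S_j$, some vector in $\mathbb F_2^r$ has inner product 1 with $\psi_j(x)$ and 0 with the vectors of all other points of $S_j$ at the same address. Sums of these vectors solve the systems in Step 2.

Let $x\in S_j\setminus S_{j+1}$. For $i<j$ we have $x\in S_{i+1}$, so table $i$ contributes 0. By the choice of $\sigma_j$, the remaining contributions add up to the label of $x$.

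The network carries $x$ and a running parity in $o(m)$ neurons. Inner products of digits and additions modulo 2 are tables as in Lemma 4(a). The total depth is at most

$$(1-\gamma)L+\gamma L/4+O(1+Lm^{-\gamma}+B/\log m)\le L-1,$$

by Assumption 1. Fill the remaining layers with copies, let unused neurons output 0, and let $z_L$ be the final bit. All hidden activations lie in $\Delta$, so the forward pass is feasible and has $F=0$. ∎

#### 4) Proof of Lemma 3

In this proof $c$ and $C$ are absolute positive constants that may change from line to line. We use four published facts in $\mathbb R^k$.

- **(F1)** [23] An origin-symmetric convex body $D$ and its polar satisfy $\mathrm{vol}(D)\,\mathrm{vol}(D^\circ)\ge c^k/k!$.
- **(F2)** [24] A convex body $D$ satisfies $\mathrm{vol}(D-D)\le4^k\,\mathrm{vol}(D)$.
- **(F3)** [25] The symmetric convex hull of $n\ge k$ points of the unit ball has volume at most $\big(C\sqrt{\log(1+n/k)}/k\big)^k$.
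- **(F4)** [26] A $k$-dimensional polytope with at most $n$ vertices has at most $2\binom n{\lfloor k/2\rfloor}$ facets.

Assume $S\ne\emptyset$. Replace each $p\in S$ by $(1,p)$, and delete redundant coordinates while keeping the first. Then $S\subset\mathbb Z^k$ spans $\mathbb R^k$ for some $k\le m+1$, its points have norm at most $Q\sqrt k$, and affine functions have become linear functionals.

**Disjoint cells.** The functionals $a$ that realize an admissible $g$ form a polyhedron. Its constraints are $a(p)\le1/4$ where $g(p)=0$, and $|a(p)-g(p)|\le1/4$ elsewhere. It contains no line because $S$ spans, so it has a vertex $a_g$. The tight constraints give $k$ linearly independent points of $S$ at which $a_g>0$.

Since the first coordinate of every point is 1, there is a linear functional $s_g$ with $s_g(p)=2-a_g(p)/Q$ on $S$. We have $s_g\ge1$ on $S$, and $s_g\le2$ at those $k$ points. Define

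$$U_g=\{s:\ |s(p)-s_g(p)|\le\delta\,s_g(p)\text{ for all }p\in S\},\qquad\delta=\frac1{10Q}.$$

If $g(p)>g'(p)$, then $a_g(p)>0$ and $a_g(p)-a_{g'}(p)\ge1/2$. Hence

$$\frac{s_{g'}(p)}{s_g(p)}\ge1+\frac1{4Q}>\frac{1+\delta}{1-\delta}.$$

So the cells $U_g$ are pairwise disjoint.

**The moment map.** Let $K$ be the cone generated by $S$. For $s$ positive on $S$, put

$$Z(s)=\int_Ke^{-s(x)}\,dx=k!\,\mathrm{vol}(D_s),\qquad D_s=\mathrm{conv}\big(\{0\}\cup\{p/s(p):p\in S\}\big).$$

Let $\xi(s)\in K$ and $\mathrm{Cov}(s)$ be the mean and covariance of the density $e^{-s(x)}/Z(s)$ on $K$. Then $\xi=-\nabla\ln Z$ and $\nabla^2\ln Z=\mathrm{Cov}\succ0$. The domain is convex, so $\xi$ is injective, and its Jacobian determinant has absolute value $\det\mathrm{Cov}$.

Since $Z$ is homogeneous of degree $-k$, we have $s(\xi(s))=k$. The entropy of the density is therefore $k+\ln Z(s)$. The Gaussian maximizes entropy for a given covariance, so

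$$\det\mathrm{Cov}(s)\ge\Big(\frac e{2\pi}\Big)^kZ(s)^2.\tag{3}$$

The cell $U_g$ is a translate of $\delta D^\circ$, where

$$D=\mathrm{conv}\{\pm p/s_g(p):p\in S\}\subseteq D_{s_g}-D_{s_g}.$$

By (F1) and (F2), $\mathrm{vol}(U_g)\ge(c/Q)^k/Z(s_g)$. Every $s\in U_g$ satisfies $s\le2s_g$ on $K$, so $Z(s)\ge2^{-k}Z(s_g)$. Thus

$$\int_{U_g}Z(s)\,ds\ge(c/Q)^k.\tag{4}$$

Also $s\ge1/2$ on $S$ for $s\in U_g$. Together with $s(\xi(s))=k$, this gives

$$\xi(U_g)\subseteq\Omega:=2k\cdot\mathrm{conv}(\{0\}\cup S).$$

**A measure on $\Omega$.** The polytope $\mathrm{conv}(S)$ has dimension $k-1$. Lift its points to generic heights and project the lower facets. By (F4), this triangulates it with at most $2\binom n{\lfloor k/2\rfloor}$ simplices whose vertices lie in $S$. If $|S|=k$, one simplex suffices.

For $x\in K$, take the first simplex whose cone contains $x$. Let its vertices be $v_1,\dots,v_k$, and write $x=\sum_j\lambda_jv_j$ and $G=|\det(v_1,\dots,v_k)|$. Define

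$$\omega(x)=1\Big/\max\Big\{1,\ G\prod_j\lambda_j\Big\}.$$

Let $s\in U_g$. There are $k$ independent integer points of $S$ at which $s\le3$, and their determinant is at least 1 in absolute value. Integrating over their cone gives $Z(s)\ge3^{-k}$.

For $x=\xi(s)$, the parallelepiped $\{\sum_jt_jv_j:0\le t_j\le\lambda_j\}$ lies in $K$, and $s\le k$ on it. This gives $Z(s)\ge e^{-k}G\prod_j\lambda_j$.

Together these two bounds say that $\omega(\xi(s))Z(s)\ge3^{-k}$. By (3) and (4),

$$\int_{\xi(U_g)}\omega(x)\,dx=\int_{U_g}\omega(\xi(s))\det\mathrm{Cov}(s)\,ds\ \ge\ c^k\int_{U_g}Z(s)\,ds\ \ge\ (c/Q)^k.$$

The sets $\xi(U_g)$ are disjoint subsets of $\Omega$. Hence

$$\#\{\text{admissible }g\}\le(CQ)^k\int_\Omega\omega.\tag{5}$$

**First estimate.** Since $\omega\le1$, (F3) gives

$$\int_\Omega\omega\le\mathrm{vol}(\Omega)\le\big(CQ\sqrt{k\log n}\big)^k.$$

**Second estimate.** Put $\theta=1/\log(2Qk)\in(0,1)$. Then $\omega\le(G\prod_j\lambda_j)^{\theta-1}$. On $\Omega$ every $\lambda_j$ is at most $2k$, and $G\le(Q\sqrt k)^k$ by Hadamard's inequality. So one simplex contributes at most

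$$G^\theta\Big(\int_0^{2k}\lambda^{\theta-1}d\lambda\Big)^k=G^\theta\Big(\frac{(2k)^\theta}\theta\Big)^k\le\big(4\log(2Qk)\big)^k.$$

Because $k\le m+1\le n$, the number of simplices is at most $(Cn/m)^{(m+1)/2}$.

Substituting each estimate into (5) and using $k\le m+1$ proves the lemma. ∎

#### 5) Proof of Theorem 2

Consider a feasible point. Call a node *good* if the squares of all its residuals in $F$, including $z_L-y$ and without the factor $\nu/2$, sum to at most $1/32$. Any other node costs at least $\min\{1,\nu\}/64$.

At a good node, the absolute values of any two residuals sum to at most $1/4$. Since $f$ is 1-Lipschitz, at such a node

$$|p_{l+1}-f(W_lp_l+b_l)|\le\tfrac14\ \text{ entrywise},\qquad|y-f(W_Lp_L+b_L)|\le\tfrac14.\tag{6}$$

Fix the set of good nodes. We count the possible values of $p_2,\dots,p_L,y$ on it, one layer at a time.

By (6), a row of $p_2$ is determined by which of the inequalities $a(x)\ge j-\frac12$ hold, where $a$ is the affine function of that neuron, $x$ is a good column of $X$, and $1\le j<Q$. These are fewer than $nQ$ half-spaces in a parameter space of dimension at most $m+1$. By Sauer's lemma they give at most $(enQ)^{m+1}$ patterns.

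For $l\ge2$, once $p_l$ is fixed, each row of $p_{l+1}$ is an admissible pattern on the good columns of $p_l$. The same holds for $y$ once $p_L$ is fixed. By Lemma 3, the labels of the good nodes take at most $2^{\Phi(n)}$ values, where

$$\Phi(n)=m(m+1)\log(enQ)+Lm(m+1)\log\Psi(n).$$

Let $n_1=(1+\varepsilon)\Lambda$. We have $\log n_1=O(\log m)$ and $n_1/m\le2Lm\beta_L$. Therefore

$$\log\Psi(n_1)\le\beta_L+O(\log(B+\log m))=(1+o(1))\beta_L.$$

The first term of $\Phi(n_1)$ is $O(\Lambda/L)$. So Assumption 1 gives $\Phi(n_1)\le(1+\varepsilon/2)\Lambda$.

Now let $n=tn_1$ with $t\ge1$. Then $\Psi(n)\le t\,\Psi(n_1)$. Since $\Lambda\ge\frac12Lm^2\log m$,

$$\Phi(n)\le\Phi(n_1)+(L+1)m(m+1)\log t\le t(1+\varepsilon/2)\Lambda\le(1-\varepsilon/4)n.$$

Choose $\alpha=\alpha(\varepsilon)\in(0,\frac12)$ so that $\alpha$ plus its binary entropy is at most $\varepsilon/8$. If $F<\alpha n\min\{1,\nu\}/64$ for some $\nu$, then fewer than $\alpha n$ nodes are not good. These nodes and their labels can be chosen in at most $2^{\varepsilon n/8}$ ways. Hence at most $2^{(1-\varepsilon/8)n}$ labelings admit such a point. The theorem follows with $c=\alpha/64$. ∎

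#### 6) Proof of Theorem 3

Take $\varepsilon=1/2$, let $C$ be the constant of Assumption 1, and let $C_1\ge2C$. Put

$$B_0=\lfloor(L/C-1)\log m\rfloor=\Theta(L\log m).$$

If $B\le B_0$, then Assumption 1 holds and $\Lambda=\Theta(\Lambda_2)$. Theorems 1 and 2 give the claim for Problem 2.

It remains to treat Problem 1, and Problem 2 with $B>B_0$, where $\Lambda_2=\Theta(\Lambda_1)$. The network of Theorem 1 for $B_0$ bits is a solution of objective zero to both problems. It exists for every labeling when $n\le c_1\Lambda_1$.

Conversely, a solution of objective zero to either problem is an ordinary ReLU network that interpolates $y$. It has $L$ layers and $W=O(Lm^2)$ parameters. Such networks have VC dimension $O(WL\log W)$ [13], which is $O(\Lambda_1)$ because $L\le m^\kappa$. So neither problem fits $X$ once $n$ exceeds a sufficiently large multiple of $\Lambda_1$. ∎
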